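\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Cubic Width Is Necessary and Sufficient for Kernel Generalization in Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficiently wide two-layer ReLU network, trained by gradient descent on $n$ samples from an independent Gaussian initialization, has test error at most $\sqrt{2y^\top H^{-1}y/n}+\wt O(n^{-1/2})$, where $H$ is the tangent kernel matrix. Song and Yang proved this at width about $n^{16}$, and recorded the conjecture that nearly linear width is enough for learning and generalization. We show that the exponent for this guarantee is exactly $3$. At every width up to $n^{3-\gamma}$ it fails by a polynomial factor, for every initialization scale and every stopping time, on data with $\lambda_{\min}(H)\ge n^{-\gamma}$. At the standard scale, a network of width $n^{2-\gamma}$ can reach zero training loss at a linear rate and keep constant test error forever, although the kernel bound is polynomially small.
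\end{abstract}

\section{Introduction}

Over-parametrization theory explains the training of a wide network by comparing it with a kernel method \cite{jgh18,ll18,dzps19}. The comparison has two consequences. Gradient descent fits the training data, and the trained network inherits the generalization bound of the kernel. The second is a theorem of Arora, Du, Hu, Li and Wang \cite{adhlw19}. Their bound can be computed from the data, and it separates true labels from random ones.

Both statements need a width $m$ that is polynomial in the sample size $n$ and in $1/\lambda$, where $\lambda$ is the least eigenvalue of the kernel matrix. Song and Yang \cite{sy19} obtained the exponent $4$ on $n$ for training. For generalization they obtained $\kappa^{-2}n^{14}$, which is $n^{16}$ at their initialization scale $\kappa$. They asked for the least width that guarantees learning and generalization, and recorded a conjecture of Lee that the answer is $n\poly(\log(n/\delta))$, where $\delta$ is the failure probability. The matrix Chernoff bound, which they brought to this problem, supports the conjecture: about $n/\lambda$ neurons already reproduce the kernel matrix at initialization.

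Later upper bounds concern training alone \cite{os20,mosw22,r22}, classification with a margin \cite{jt20}, the linearized model \cite{mz22}, or early stopping from a symmetric initialization \cite{nm23,zwl26}. The lower bounds of \cite{jt20,mosw22} are at most nearly linear in $n$. They show that a narrow network, or its linearization, cannot fit the data. For general smooth models, \cite{cob19,bl23} study the output scale at which training tracks its linearization. These results leave the following question open.

\emph{On well-conditioned data, how wide must a network be before it generalizes as its kernel does?}

We determine the exponent, and so disprove the generalization half of the conjecture.
\begin{itemize}
\item At the standard initialization, width $n^{2-\gamma}$ is not enough even to reach a small constant test error on a problem that the kernel learns. The optimization succeeds on this problem.
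\item For the bound of \cite{adhlw19}, width $n^{3-\gamma}$ is not enough, whichever initialization scale and stopping time are used.
\item Width $\wt O(\lambda^{-4}n^3)$ is enough, so the lower bound is tight.
\end{itemize}

\subsection{Our Results}

Inputs are unit vectors and labels lie in $[-1,1]$. The weights are initialized independently from $\N(0,\kappa^2I)$. The step size is any $\eta\le1/n$, which includes the step sizes of \cite{adhlw19,sy19} for generalization.

\begin{definition}[Gram matrix and complexity \cite{dzps19,adhlw19}]
For a sample $S=\{(x_i,y_i)\}_{i=1}^n$ let
\[
H_{i,j}=\E_{w\sim\N(0,I)}\big[x_i^\top x_j\one_{w^\top x_i\ge0,\,w^\top x_j\ge0}\big],
\qquad B_S=(y^\top H^{-1}y)^{1/2}.
\]
A distribution $\mathcal D$ is $(\lambda,\delta,n)$-non-degenerate if $n$ independent samples from it satisfy $\lambda_{\min}(H)\ge\lambda$ with probability at least $1-\delta$.
\end{definition}

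The test error of the network $f(W,\cdot)$ is $\err(W)=\E_{\mathcal D}\min\{1,|f(W,x)-y|\}$. This loss is the largest $[0,1]$-valued, $1$-Lipschitz loss that vanishes on correct predictions. The guarantee of \cite[Theorem 5.1]{adhlw19} and \cite[Appendix G]{sy19} says that, after enough steps,
\begin{align}\label{eq:guarantee}
\err(W(k))\le\sqrt{\frac{2B_S^2}{n}}+O\left(\sqrt{\frac{\log(n/(\lambda\delta))}{n}}\right).
\end{align}

\begin{table}[h]
\centering
\caption{Widths for Eq.~\eqref{eq:guarantee}. Here $\gamma>0$ is an arbitrarily small constant.}
\begin{tabular}{|l|l|l|}
\hline
{\bf Reference} & $m$ & {\bf Conclusion}\\\hline
\cite{adhlw19} & $\poly(n,1/\lambda,1/\delta)$ & sufficient\\\hline
\cite{sy19} & $n^{16}\poly(1/\lambda,\log(n/\delta))$ & sufficient\\\hline
Theorem~\ref{thm:i3} & $\lambda^{-4}n^3\log^4(n/(\lambda\delta))$ & sufficient\\\hline
Theorem~\ref{thm:i2} & at most $n^{3-\gamma}$, with $\lambda=n^{-\gamma}$ & insufficient for every $\kappa$\\\hline
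\end{tabular}
\end{table}

Our main construction separates fitting from generalizing.

\begin{theorem}[Informal of Theorem~\ref{thm:quadratic}]\label{thm:i1}
Let $\kappa\le1$ and $n^\gamma\le m\kappa^2\le n^{2-\gamma}$. There is a distribution with labels $\pm1$, $\lambda\ge n^{-\gamma}$ and $B_S^2\le n^{1-\Omega(1)}$ on which gradient descent converges linearly to zero training loss, while every iterate has test error $\Omega(1)$.
\end{theorem}

On the same data, for small $\kappa$, the network's own linearization generalizes as soon as $m\ge n^{1+2\gamma}$ (Remark~\ref{rem:linear}). The failure is therefore not a failure of concentration at initialization. Tuning the scale $\kappa$ does not rescue Eq.~\eqref{eq:guarantee}.

\begin{theorem}[Informal of Theorem~\ref{thm:cubic}]\label{thm:i2}
For every $m\le n^{3-\gamma}$ and every $\kappa>0$, there is a distribution with $\lambda\ge n^{-\gamma}$ on which every iterate violates Eq.~\eqref{eq:guarantee} by a factor $n^{\Omega(1)}$.
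\end{theorem}

Since $\gamma$ is arbitrary, no width of the form $n^{a}\poly(1/\lambda,\log n)$ with $a<3$ is sufficient. We complement this with a matching upper bound.

\begin{theorem}[Informal of Theorem~\ref{thm:upper}]\label{thm:i3}
If $\kappa^2=\lambda/n$ and $m=\Omega(\lambda^{-4}n^3\log^4(n/(\lambda\delta)))$, then Eq.~\eqref{eq:guarantee} holds with probability $1-\delta$ for every $(\lambda,\delta/3,n)$-non-degenerate distribution.
\end{theorem}

\subsection{Technical Overview}

The hard labels form a checkerboard on a long, thin grid of spacing $1/q$, where $q$ is a small power of $n$. By a Fourier computation, only about a $q^2/n$ fraction of the neurons correlate noticeably with this pattern. For such a neuron the correlation is an oscillating function of the weights, with slope about $1/q$ and height about $1/q^2$. The kernel sees only the slope, and in the linearized model these rare neurons can move as far as they need to. In the network their contribution is limited by the height. Below nearly quadratic width, all of them together contribute $o(1)$.

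The network could still learn by moving many more neurons into the rare region. We arrange for training to finish before that can happen. Each input carries a small coordinate of its own, which we call a tag. Tags make the activation patterns of a neuron conditionally independent across samples. This lets the ordinary neurons memorize the sample at rate $1/q$, within distance $O(\sqrt{nq})$ of the initialization. No network in that ball correlates with the checkerboard. Memorization through sample-specific coordinates is a familiar device, see for example \cite{ccbg22}. Here the gradient along the tags gives only the rate $1/q^2$, which is too slow, so we have to use the activation patterns.

The usual convergence proof shows that the Jacobian hardly changes. That route is closed, since a nearly constant Jacobian would lead to generalization. We split the Jacobian into a smooth part and a fluctuation. The fluctuation is stable throughout the ball, and a Gaussian integration by parts shows that the smooth part can cancel it for only a few neurons.

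The last factor of $n$ comes from the initialization. The random initial output has size $\kappa$ on unseen inputs, so Eq.~\eqref{eq:guarantee} forces $\kappa^2\le n^{-1+o(1)}$.

\subsection{Open Problems}

Our lower bounds concern test error. They do not decide the training half of the conjecture.

\begin{open}[\cite{sy19}]
Does gradient descent from $\N(0,I)$ fit every data set when $m\ge n\poly(1/\lambda,\log(n/\delta))$?
\end{open}

Our examples have dimension polynomial in $n$, and $\lambda$ tends slowly to zero. Theorem~\ref{thm:i2} also uses the independence of the initial weights: a coupled initialization \cite{mosw22} has zero initial output and allows a large $\kappa$.

\begin{open}
Does Theorem~\ref{thm:i1} hold with $\lambda=\Omega(1)$, or in constant dimension?
\end{open}

\paragraph{Roadmap}
Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:quadratic} and~\ref{sec:cubic} prove the lower bounds. Appendix~\ref{sec:tools} lists the probability tools, Appendix~\ref{sec:missing} contains the deferred proofs, and Appendix~\ref{sec:upper} proves the upper bound.

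\paragraph{Notation}
We write $\phi(t)=\max\{t,0\}$, $\Phi$ for the standard normal distribution function, and $\mathbf b_j$ for the $j$-th basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The weights $W$ are always treated as a vector in $\R^{md}$. For $g\in\R^m$ we put $\|g\|_m=\|g\|/\sqrt m$. The vector $|v|$ has entries $|v_i|$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Problem Formulation}\label{sec:problem}

The model is that of \cite{adhlw19,sy19}:
\[
f(W,x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\phi(w_r^\top x),\qquad w_r(0)\sim\N(0,\kappa^2I),\quad a_r\text{ uniform in }\{-1,1\},
\]
with all these variables independent. Only $W$ is trained, on the objective $\frac12\sum_i(y_i-f(W,x_i))^2$. We call
\[
M=m\kappa^2
\]
the effective width.

Let $u(W)=(f(W,x_i))_{i\le n}$. Let $Z(W)\in\R^{md\times n}$ have the block $m^{-1/2}a_rx_iA_{r,i}$ in position $(r,i)$, where $A_{r,i}=\one_{w_r^\top x_i\ge0}$ is the activation matrix. Let $Z(W,W')$ be the average of $Z$ over the segment from $W$ to $W'$. Both matrices have norm at most $\sqrt n$, and
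\begin{align}\label{eq:segment}
u(W')-u(W)=Z(W,W')^\top(W'-W).
\end{align}
With $e(k)=y-u(W(k))$ and $Z(k)=Z(W(k))$, gradient descent is
\[
W(k+1)=W(k)+\eta Z(k)e(k),\qquad 0<\eta\le1/n.
\]
Put $\ov Z(k)=Z(W(k),W(k+1))$. We call step $k$ \emph{$\sigma$-good} if
\[
\|Z(k)e(k)\|\ge\sigma\|e(k)\|\quad\text{and}\quad\|(\ov Z(k)-Z(k))e(k)\|\le\sigma\|e(k)\|/4.
\]
The following is a standard path-length estimate, compare \cite{os20}.

\begin{fact}\label{fact:descent}
If steps $j,\dots,k-1$ are $\sigma$-good, then $\|e(k)\|^2\le(1-\eta\sigma^2/2)^{k-j}\|e(j)\|^2$ and
\[
\sum_{i=j}^{k-1}\|W(i+1)-W(i)\|\le\frac{4\|e(j)\|}{\sigma},\qquad
\sum_{i=j}^{k-1}\eta\|e(i)\|\le\frac{4\|e(j)\|}{\sigma^2}.
\]
\end{fact}

\begin{proof}
By Eq.~\eqref{eq:segment}, one step maps $e$ to $e^+=e-\eta\ov Z^\top Ze$. For a good step,
\[
\|e^+\|^2\le\|e\|^2-\tfrac32\eta\|Ze\|^2+\eta^2n\|Ze\|^2\le\|e\|^2-\tfrac12\eta\|Ze\|^2.
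\]
This gives the first claim. It also gives $\|e\|-\|e^+\|\ge\sigma\eta\|Ze\|/4\ge\sigma^2\eta\|e\|/4$, which we sum over the steps.
\end{proof}

\section{Quadratic Is Necessary}\label{sec:quadratic}

\begin{theorem}\label{thm:quadratic}
For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. Let $\kappa\in(0,1]$ and $n^\gamma\le m\kappa^2\le n^{2-\gamma}$. There is an $(n^{-\gamma},1/n,n)$-non-degenerate distribution with labels $\pm1$ such that, for every $\eta\in(0,1/n]$, with probability at least $0.9$:
\begin{enumerate}
\item $B_S^2\le n^{1-c}$;
\item $\|e(k)\|^2\le(1-\eta n^{-\gamma})^k\|e(0)\|^2$ for all $k\ge0$;
\item $\err(W(k))\ge c$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

We first treat $M$ close to $n^2$. Smaller $M$ is handled in Section~\ref{sec:copies} by taking orthogonal copies.

\subsection{The checkerboard distribution}

Fix an integer $K\ge10^4$ and let $Q$ be a large even integer. In this section constants may depend on $K$, and $o(1)$ refers to $Q\to\infty$. The other parameters are given in Table~\ref{tab:par}. They imply
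\begin{align}\label{eq:par}
s\ge n^{-0.001},\qquad m\ge M\ge n^{1.99}.
\end{align}

\begin{table}[h]
\centering
\caption{Parameters of one checkerboard.}\label{tab:par}
\begin{tabular}{|l|l|l|}
\hline
{\bf Symbol} & {\bf Choice} & {\bf Comment}\\\hline
$q$ & $Q^{10}$ & inverse grid spacing\\\hline
$s$ & $1/q$ & size of a tag\\\hline
$D$ & $(2q-1)(2Q-1)^K$ & number of grid points\\\hline
$n$ & in $[Q^{K+21}/2,\,4Q^{K+21}]$ & sample size\\\hline
$\sqrt M$ & in $[Q^{K+16},\,2Q^{K+16}]$ & root of the effective width\\\hline
$N$ & at least $n^3$ & number of tags\\\hline
\end{tabular}
\end{table}

The grid consists of the points
\[
p=(1,t/q,z/q)\in\R^{K+2},\qquad t\in\mathbb Z,\ |t|<q,\quad z\in\mathbb Z^K,\ \|z\|_\infty<Q,
\]
with labels $y(p)=(-1)^{t+z_1+\dots+z_K}$. To draw an example, choose a uniform grid point $p$ and an independent uniform tag $j\in[N]$. Set
\[
\wt x=(p,s\mathbf b_j),\qquad\nu_p=\|\wt x\|\in[1,2],\qquad x=\wt x/\nu_p,\qquad y=y(p).
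\]
Write $p_i$ and $j_i$ for the grid point and the tag of sample $i$. The sample is \emph{regular} if its tags are distinct and every grid point occurs at least $n/(2D)$ times.

\begin{lemma}[The kernel learns]\label{lem:kernel}
If the tags are distinct, then $\lambda_{\min}(H)\ge cs$ and $B_S^2\le CD/s\le CQ^{K+20}$. This holds for a sample of any size.
\end{lemma}

The proof is in Appendix~\ref{sec:pkernel}. Until Section~\ref{sec:copies} we fix a regular sample, and probabilities refer to the initialization. Write $w_r(0)=\kappa(\theta_r,\xi_r)$, where $\theta_r\in\R^{K+2}$ and $\xi_r\in\R^N$ are standard Gaussian vectors. If the first $K+2$ coordinates of each $w_r$ move by $\kappa\Delta_r$, the mean output on $\wt x$ with a fresh tag is
\[
\ov f_\Delta(p)=\frac{\kappa}{\sqrt m}\sum_{r=1}^ma_r\E_{\xi\sim\N(0,1)}\phi\big((\theta_r+\Delta_r)^\top p+s\xi\big).
\]

\subsection{Bounding the correlation when $W$ is in a ball}

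We measure correlation under the triangular probability weights
\[
\Pi(p)=\frac{q-|t|}{q^2}\prod_{j=1}^K\frac{Q-|z_j|}{Q^2}\le\frac{2^{K+1}}D.
\]

\begin{lemma}\label{lem:corr}
With probability $1-o(1)$, every $\Delta$ with $\kappa^2\sum_r\|\Delta_r\|^2\le Qn/s$ satisfies
\[
\Big|\sum_p\Pi(p)y(p)\ov f_\Delta(p)\Big|\le C/Q.
\]
\end{lemma}

\begin{proof}
The sum equals $\kappa m^{-1/2}\sum_ra_rg(\theta_r+\Delta_r)$, where $g(\theta)=\sum_p\Pi(p)y(p)\E\phi(\theta^\top p+s\xi)$. Write $\theta=(b,\beta,\omega)\in\R\times\R\times\R^K$.

\emph{One neuron.} For even $\ell$, consider the shifted Fej\'er kernel
\[
F_\ell(\tau)=\sum_{|t|<\ell}\frac{\ell-|t|}{\ell^2}(-1)^te^{\mathrm i\tau t}=\frac{\sin^2(\ell\tau/2)}{\ell^2\cos^2(\tau/2)}\in[0,1].
\]
It is $2\pi$-periodic, with integral $2\pi/\ell$ over a period. On $|\tau|\le\pi/2$ it is at most $2\ell^{-2}\sin^2(\ell\tau/2)$. Hence $\int_\R\tau^{-2}F_\ell(\tau)\,d\tau\le C/\ell$.

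Since $F_\ell$ has a double zero at $0$, the signed weights $\Pi(p)y(p)$ annihilate affine functions of $p$. We use $\phi(t)=\frac t2+\frac1{2\pi}\int_\R\frac{1-\cos\tau t}{\tau^2}d\tau$, rescale $\tau$ by $q$, and recall that $sq=1$. This gives
\[
g(\theta)=-\frac1{2\pi q}\int_\R\frac{\cos(q\tau b)}{\tau^2}\,F_q(\tau\beta)\,e^{-\tau^2/2}\prod_{j=1}^KF_Q(\tau\omega_j)\,d\tau.
\]
Therefore
\begin{align}\label{eq:height}
|g(\theta)|\le\frac{C|\beta|}{q^2}\Psi(\omega),\qquad
\Psi(\omega)=\sup_{\tau\ge0}e^{-\tau^2/2}\prod_{j=1}^KF_Q(\tau\omega_j)\le1.
\end{align}

\emph{Few neurons have large $\Psi$.} Let $\Psi^*(\omega)=\sup_{\|\omega'-\omega\|\le1/Q}\Psi(\omega')$. We claim that $\E\Psi^*(\omega)\le Q^{3/2-K}$ for $\omega\sim\N(0,I)$.

Put $l=\log Q$. The range $\tau>l$ and the event $\|\omega\|_\infty>l$ contribute at most $Ce^{-l^2/2}$. Otherwise, round $\tau$ down to a multiple $\tau'$ of $1/Q$. Then $|\tau\omega_j'-\tau'\omega_j|\le2l/Q$. Let $F^*(t)$ be the supremum of $F_Q$ within distance $2l/Q$ of $t$. At distance $d$ from $\pi+2\pi\mathbb Z$ we have $F_Q\le\min\{1,\pi^2/(Qd)^2\}$. So $F^*\le C/Q^2$ on $[-\pi/2,\pi/2]$, and $F^*$ has integral at most $Cl/Q$ over a period.

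Split $[\pi/2,\infty)$ into consecutive periods. A centered Gaussian density is decreasing there, and its value at $\pi/2$ is bounded uniformly in the variance. Its suprema over the periods thus sum to at most $C$. It follows that $\E F^*(\tau'\omega_j)\le Cl/Q$ for every $\tau'$. The coordinates of $\omega$ are independent, and there are at most $Ql+1$ values of $\tau'$. Hence
\[
\E\Psi^*\le Ce^{-l^2/2}+(Ql+1)(Cl/Q)^K\le Q^{3/2-K}.
\]

\emph{All neurons.} Let $E_r=(|\beta_r|+1)\Psi^*(\omega_r)+|\beta_r|\one_{|\beta_r|>Q}$. By Markov's inequality, $\frac1m\sum_rE_r\le Q^{2-K}$ with probability $1-o(1)$. For every $\Delta_r$,
\[
|g(\theta_r+\Delta_r)|\le Cq^{-2}\big(E_r+Q^3\|\Delta_r\|^2\big).
\]
If $\|\Delta_r\|\le1/Q$, this is immediate from Eq.~\eqref{eq:height}. If not, use $\Psi\le1$, $|\beta_r|\le E_r+Q$ and $Q+\|\Delta_r\|\le2Q^3\|\Delta_r\|^2$. Summing over $r$ bounds the correlation by
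\[
\frac C{q^2}\left(\sqrt M\,Q^{2-K}+\frac{Q^4n}{s\sqrt M}\right)\le C(Q^{-2}+Q^{-1}).\qedhere
\]
\end{proof}

\subsection{Bounding changes of the activations}

\begin{definition}
A pair $(\Delta,\epsilon)$, with $\Delta_1,\dots,\Delta_m\in\R^{K+2}$ and $\epsilon\in[0,\infty)^n$, is \emph{admissible} if
\[
\frac1m\sum_r\|\Delta_r\|^2\le n^{-0.98},\qquad\max_r\|\Delta_r\|\le n,\qquad\|\epsilon\|\le n^{-0.45}.
\]
Put $z_{r,i}(\Delta_r)=(\theta_r+\Delta_r)^\top p_i/s+\xi_{r,j_i}$. A matrix $A\in[0,1]^{m\times n}$ is \emph{compatible} with the pair if $A_{r,i}=1$ whenever $z_{r,i}(\Delta_r)>\epsilon_i$, and $A_{r,i}=0$ whenever $z_{r,i}(\Delta_r)<-\epsilon_i$.
\end{definition}

For $v\in\R^n$ define the smooth part and the initial fluctuation by
\[
\mu_v(\theta)=\sum_{i=1}^nv_i\Phi(\theta^\top p_i/s),\qquad
X_r(v)=\sum_{i=1}^nv_i\one_{z_{r,i}(0)\ge0}-\mu_v(\theta_r).
\]
We write $\mu_v(\theta+\Delta)$ and $X(v)$ for the corresponding vectors in $\R^m$.

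\begin{lemma}\label{lem:act}
There is $c_0>0$ such that, with probability at least $1-e^{-n}$, the following hold for all $v$, all admissible $(\Delta,\epsilon)$ and all compatible $A$:
\begin{align*}
\text{\rm(a)}\quad&\|Av-\mu_v(\theta+\Delta)-X(v)\|_m\le n^{-0.03}\|v\|,\\
\text{\rm(b)}\quad&\|X(v)\|_m\le C\sqrt s\,\|v\|,\\
\text{\rm(c)}\quad&\|\mu_v(\theta+\Delta)+X(v)\|_m\ge c_0\sqrt s\,\|v\|.
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{sec:pact}. Note that $n^{-0.03}=o(\sqrt s)$ by Eq.~\eqref{eq:par}.

\subsection{Convergence}

\begin{lemma}\label{lem:conv}
Assume the event of Lemma~\ref{lem:act} and $\|e(0)\|\le n^{0.501}$. Then every step is $\sigma$-good for $\sigma=c_0\sqrt s/4$. In particular $\|e(k)\|^2\le(1-c\eta s)^k\|e(0)\|^2$, and the trajectory has length at most $C\|e(0)\|/\sqrt s$.
\end{lemma}

\begin{proof}
Suppose that the steps before $k$ are good. Let $\Delta=\Delta(k)$ describe the displacement at time $k$. Fact~\ref{fact:descent} and Eq.~\eqref{eq:par} give
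\[
\frac1m\sum_r\|\Delta_r\|^2\le\frac{C\|e(0)\|^2}{sM}\le n^{-0.98},\qquad
\|\Delta_r\|\le\sqrt{\frac nM}\sum_{j<k}\eta\|e(j)\|\le n.
\]
Define
\[
\epsilon_i=\frac s{\sqrt M}\sum_{j<k}\eta|e_i(j)|+\frac{2\eta\sqrt n\,\|e(0)\|}{s\sqrt M}.
\]
Only sample $i$ acts on the tag coordinate $j_i$. So the first term bounds the movement of that coordinate of $w_r/\kappa$ up to time $k$, for every $r$. The second term bounds the change of $w_r^\top\wt x_i/(\kappa s)$ during step $k$. By Fact~\ref{fact:descent} again, $\|\epsilon\|\le C\|e(0)\|/(s\sqrt M)\le n^{-0.45}$.

Thus $(\Delta,\epsilon)$ is admissible. The activation matrix $A$ at time $k$ and its average $\ov A$ over step $k$ are both compatible with it.

Keep only the first coordinate of each block of $Z(k)v$, and put $v'_i=v_i/\nu_{p_i}$. By (a) and (c),
\[
\|Z(k)v\|\ge\|Av'\|_m\ge(c_0\sqrt s-n^{-0.03})\|v\|/2\ge\sigma\|v\|.
\]
The entrywise maximum $A^+$ and minimum $A^-$ of $A$ and $\ov A$ are also compatible. Applying (a) to both gives
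\[
\|(\ov Z(k)-Z(k))v\|\le\big\|(A^+-A^-)|v|\big\|_m\le2n^{-0.03}\|v\|\le\sigma\|v\|/4.
\]
So step $k$ is good.
\end{proof}

\subsection{The test error stays large}

Small correlation does not by itself force a bounded loss to be large, because the network might take huge values on a few grid points. The first step of the next proof excludes this.

\begin{lemma}\label{lem:test}
With probability at least $0.99$, we have $\err(W(k))\ge c$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Write $\ov f_k=\ov f_{\Delta(k)}$. The signs $a_r$ are independent, so $\E f(W(0),x_i)^2\le\kappa^2$ and $\E\ov f_0(p)^2\le4\kappa^2$. By Markov's inequality, with probability $0.995$,
\[
\|e(0)\|^2\le Cn,\qquad\sum_p\ov f_0(p)^2\le CD.
\]
Assume this and the events of Lemmas~\ref{lem:corr} and~\ref{lem:act}. The trajectory then has length at most $C\sqrt{n/s}$.

\emph{Second moment.} Fix $k$ and a unit vector $v$. Let $U=W(k)-W(0)$, and let $(\Delta,\epsilon)$ be the pair from the proof of Lemma~\ref{lem:conv}. For $t\in[0,1]$, the activation matrix $A^t$ of $W(0)+tU$ is compatible with the admissible pair $(t\Delta,\epsilon)$. Put $v^h_i=v_i(p_i)_h$, so that $\|v^h\|\le1$. For almost every $t$,
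\begin{align*}
&\frac d{dt}\sum_iv_i\big(f(W(0)+tU,\wt x_i)-\ov f_{t\Delta}(p_i)\big)\\
&\qquad=\frac1{\sqrt m}\sum_ra_r\Big(\sum_{h=1}^{K+2}\kappa\Delta_{r,h}\big((A^tv^h)_r-\mu_{v^h}(\theta_r+t\Delta_r)\big)+s\sum_iv_iA^t_{r,i}U_{r,j_i}\Big),
\end{align*}
where $U_{r,j_i}$ is a tag coordinate of $U$. By (a), (b) and Cauchy--Schwarz, this is at most $C\sqrt s\,\|U\|\le C\sqrt n$ in absolute value.

The vector $(f(W(k),\wt x_i)-f(W(0),\wt x_i))_i$ has norm at most $4\|e(0)\|$. Integrating over $t$ and maximizing over $v$ therefore gives $\sum_i(\ov f_k(p_i)-\ov f_0(p_i))^2\le Cn$. By regularity, $\frac1D\sum_p\ov f_k(p)^2\le C$.

\emph{First moment.} Let $d_k(p)=|y(p)-\ov f_k(p)/\nu_p|$. By Lemma~\ref{lem:corr},
\[
\sum_p\Pi(p)\nu_pd_k(p)\ge\sum_p\Pi(p)\big(\nu_p-y(p)\ov f_k(p)\big)\ge1/2.
\]
So under the uniform measure on the grid, $d_k$ has mean at least $c$ and second moment at most $C$. By the Paley--Zygmund inequality, $d_k(p)\ge c$ on at least a fraction $c$ of the grid.

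\emph{Fresh tags.} If the tag $j$ does not occur in the sample, the weights $(\kappa\xi_{r,j})_r$ never move and do not affect the rest of the trajectory. As a function of $(\xi_{r,j})_r$, the output $f(W(k),(p,s\mathbf b_j))$ is $s$-Lipschitz with mean $\ov f_k(p)$. It deviates from its mean by more than $\sqrt s$ with probability at most $2e^{-1/(2s)}$.

By the bound on the length of the trajectory, there are at most $n$ iterates such that every iterate is within $\sqrt s$ of one of them. Both $f(\cdot,\wt x)$ and $\ov f$ are $2$-Lipschitz in $W$. A union bound shows that, with probability $1-o(1)$, the tag $j$ has deviation at most $5\sqrt s$ for all $p$ and all $k$. By Markov's inequality, with probability $1-o(1)$ this is true for at least half of the $N$ tags. Since $5\sqrt s=o(1)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quadratic}}\label{sec:copies}

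Now $n$ is the total sample size. Take $K=\max\{10^4,\lceil20/\gamma\rceil\}$ and $N=n^3$. Let $Q$ be the largest even integer with $Q^{K+16}\le\sqrt M$. Then $Q\ge n^c$ and
\[
n_0:=Q^{K+21}\le n^{(1-\gamma/2)(1+\gamma/4)}\le n.
\]
Let $\mathcal D$ be the uniform mixture of $\lfloor n/n_0\rfloor$ checkerboard distributions on disjoint sets of coordinates. The matrix $H$ is block diagonal, and gradient descent runs separately on the coordinates of each copy.

With probability at least $1-1/n$ all tags are distinct. Lemma~\ref{lem:kernel} then gives $\lambda_{\min}(H)\ge cQ^{-10}\ge n^{-\gamma}$ and $B_S^2\le Cn/Q$. This proves non-degeneracy and Part 1.

Each grid point has expected count at least $cQ^{11}$. By the Chernoff bound, with probability $1-o(1)$ all counts are within $10\%$ of their means. Every copy then has a regular sample whose size $n'$ is in the range of Table~\ref{tab:par}, and $\eta\le1/n'$.

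By Lemma~\ref{lem:act} and Eq.~\eqref{eq:init}, the hypotheses of Lemma~\ref{lem:conv} fail in a given copy with probability at most $\exp(-n^c)$. A union bound over the copies proves Part 2. By Lemma~\ref{lem:test} and Markov's inequality, with probability at least $0.98$, at least half of the copies have error at least $c$ at all times. This proves Part 3. \qed

\section{Cubic Is Necessary}\label{sec:cubic}

\begin{theorem}\label{thm:cubic}
For every $\gamma\in(0,1/2]$ there is $c>0$ such that the following holds for all large $n$. Let $1\le m\le n^{3-\gamma}$ and $\kappa>0$. There is an $(n^{-\gamma},1/n,n)$-non-degenerate distribution such that, for every $\eta\in(0,1/n]$, with probability at least $0.9$,
\[
\inf_{k\ge0}\err(W(k))\ge n^c\sqrt{\frac{B_S^2+1}n}.
\]
\end{theorem}

Theorem~\ref{thm:quadratic} does not cover very small initializations. For those we use the early alignment of neurons \cite{mbg18}. The next claim adapts to test error an example of Boursier and Flammarion \cite{bf25}, in which the whole network behaves like one neuron. Its proof is in Appendix~\ref{sec:psmall}.

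\begin{claim}\label{cla:small}
Let $m\le n^3$ and $M\le n^{-1/2}$. There is a $(1/14,1/n,n)$-non-degenerate distribution such that, for every $\eta\in(0,1/n]$, with probability $1-o(1)$ we have $B_S^2\le Cn^{0.9}$ and $\err(W(k))\ge1/50$ for all $k$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
By Claim~\ref{cla:small} we may assume $M>n^{-1/2}$.

\emph{Case 1: $\kappa\ge n^{-1/2+\gamma/4}$.} Let $x$ be uniform on $n^3$ basis vectors, and let $y=0$. With probability at least $1-1/n$ the inputs are distinct, so $H=I/2$ and $B_S=0$. The outputs on unseen basis vectors never change, and given $a$ they are independent and identically distributed. The difference of two of them has second moment at least $c\kappa^2$ and fourth moment at most $C\kappa^4$. By the Paley--Zygmund inequality for the squared difference, each output exceeds $c\kappa$ in absolute value with probability at least $c$. Hoeffding's inequality gives $\err(W(k))\ge c\min\{1,\kappa\}$ for all $k$, with probability $1-o(1)$.

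\emph{Case 2: $\kappa<n^{-1/2+\gamma/4}$.} Then $M\le n^{2-\gamma/2}$. Put $Y=n^{-\gamma/8}$ if $M\ge1$, and $Y=n^{-1/3}$ otherwise. In both cases
\[
\kappa/Y\le1,\qquad n^{\gamma/4}\le M/Y^2\le n^{2-\gamma/4}.
\]
Take the distribution of Theorem~\ref{thm:quadratic} for the scale $\kappa/Y$ and the exponent $\gamma/4$, and multiply its labels by $Y$. By homogeneity, multiplying the labels and the initialization by $Y$ multiplies the whole trajectory by $Y$. Since $\min\{1,Yt\}\ge Y\min\{1,t\}$, we get $\err(W(k))\ge cY$ for all $k$. On the other hand $(B_S^2+1)/n\le Y^2(n^{-c}+n^{-1/3})$.
\end{proof}

\section{Conclusion}

For two-layer ReLU networks with independent Gaussian initialization, the kernel generalization bound has width exponent exactly $3$, up to polynomial factors in $1/\lambda$. Nearly linear width is enough for the Gram matrix to concentrate and for the linearized model to generalize. The network needs more because the labels may be visible to only a few neurons, each of which can contribute only a limited amount.

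\appendix

\section{Probability Tools}\label{sec:tools}

We use the inequalities of Chernoff, Hoeffding and McDiarmid in their usual forms, together with the following facts.

\begin{lemma}[Scalar bounds, see \cite{blm13}]\label{lem:scalar}
\begin{enumerate}
\item If $I_i$ are independent and each lies in an interval of length $1$, and $\|v\|\le1$, then $Y=\sum_iv_i(I_i-\E I_i)$ satisfies $\Pr[|Y|\ge t]\le2e^{-2t^2}$. Hence $\E e^{Y^2}\le3$.
\item (Bernstein) If $Y_r$ are i.i.d.\ with $\E e^{|Y_r|}\le3$, then $\Pr[|\frac1m\sum_rY_r-\E Y_1|\ge t]\le2e^{-cmt^2}$ for $0<t\le1$.
\item (Paley--Zygmund) If $Y\ge0$, then $\Pr[Y\ge\frac12\E Y]\ge(\E Y)^2/(4\E Y^2)$.
\item An $s$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2s^2)}$.
\end{enumerate}
\end{lemma}

For $g\sim\N(0,1)$ and a uniform sign $a$, we have $\E e^{ta\phi(g)}\le\E\cosh(tg)=e^{t^2/2}$. So for every unit vector $x$,
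\begin{align}\label{eq:init}
\Pr[|f(W(0),x)|\ge\kappa t]\le2e^{-t^2/2}.
\end{align}

\begin{lemma}[Rademacher averages, see {\cite[Chapter 26]{sb14}} and \cite{blm13}]\label{lem:rad}
Let $\chi_i$ be independent uniform signs.
\begin{enumerate}
\item If the processes $Y_i(\cdot)$ are independent, then $\E\max_t|\sum_i(Y_i(t)-\E Y_i(t))|\le2\E\max_t|\sum_i\chi_iY_i(t)|$.
\item For a finite $V\subset\R^n$, we have $\E\max_{v\in V}|\chi^\top v|\le\sqrt{2\log(2|V|)}\,\max_{v\in V}\|v\|$.
\item If the functions $\psi_i$ are $1$-Lipschitz and $V\subset\R^n$ is bounded, then $\E\sup_{v\in V}\sum_i\chi_i\psi_i(v_i)\le\E\sup_{v\in V}\chi^\top v$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Matrix Chernoff \cite{t12}]\label{lem:mc}
Let $\ov Y$ be the average of $m$ i.i.d.\ positive semidefinite $n\times n$ matrices with mean $\Sigma$ and norm at most $b$. Then
\[
\Pr[\lambda_{\min}(\ov Y)\le0.99\lambda_{\min}(\Sigma)]\le ne^{-cm\lambda_{\min}(\Sigma)/b},\qquad
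\Pr[\|\ov Y\|\ge2\|\Sigma\|+t]\le ne^{-mt/b}.
\]
\end{lemma}

\section{Technical Claims (Deferred Proofs)}\label{sec:missing}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{sec:pkernel}

We expand the kernel in Hadamard powers, as in \cite{os20}. We have $H_{i,j}=x_i^\top x_j\,P_{i,j}$ with $P_{i,j}=\frac14+\frac1{2\pi}\arcsin(x_i^\top x_j)$. Keeping only the first coordinate of the inputs, the Schur product theorem gives
\[
H\succeq\Lambda P\Lambda,\qquad\Lambda=\diag(1/\nu_{p_i}).
\]
Put $\ov p=p/\nu_p$, so that $\|\ov p\|^2=1-s^2/\nu_p^2$. Write $\arcsin t=\sum_{l\text{ odd}}\alpha_lt^l$, where $\alpha_l\ge cl^{-3/2}$. Let $G_l\in\R^{D\times D}$ have entries $(\ov p^\top\ov p')^l$, and let $E\in\{0,1\}^{n\times D}$ record the grid point of each sample. Since the tags are distinct,
\begin{align}\label{eq:expand}
2\pi P=\frac\pi2\one\one^\top+\sum_{l\text{ odd}}\alpha_lEG_lE^\top+\diag\big(\arccos\|\ov p_i\|^2\big).
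\end{align}
Every term is positive semidefinite, and the last is at least $(s/2)I$. Hence $\lambda_{\min}(H)\ge cs$.

Let $\hat p=p/\|p\|$. Grid points have first coordinate $1$, norm at most $2$, and positive inner products. So $\|\hat p-\hat p'\|\ge c\|p-p'\|$ and $0\le\hat p^\top\hat p'\le\exp(-c\|p-p'\|^2)$. The differences $q(p-p')$ are integer vectors. Thus, for $l\ge C_1q^2$ with $C_1$ large, the matrix $((\hat p^\top\hat p')^l)$ has off-diagonal row sums at most $1/2$.

For $l\le2C_1q^2$ we also have $\|\ov p\|^{2l}\ge c$. So $G_l\succeq cI$ when $C_1q^2\le l\le2C_1q^2$. The $\alpha_l$ in this range sum to at least $cs$, and therefore $P\succeq csEE^\top$.

Finally, $y=\Lambda Eh$ with $h_p=\nu_py(p)$ and $\|h\|^2\le4D$. Hence
\[
B_S^2=\sup_{v\ne0}\frac{(v^\top y)^2}{v^\top Hv}\le\frac{\|h\|^2}{cs}\le\frac{CD}s.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:act}}\label{sec:pact}

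\paragraph{Nets.}
The vectors in (a), (b) and (c) are linear in $v$, and each of their entries is at most $2\sqrt n\|v\|$. It is therefore enough to consider $v$ in a $1/n$-net of the unit sphere, at the cost of an additive error $2n^{-1/2}$.

Round $\epsilon$ to a vector $\epsilon'\in n^{-2}\mathbb Z^n$ with $\epsilon_i+n^{-2}\le\epsilon_i'\le\epsilon_i+2n^{-2}$. Then $\|\epsilon'\|\le2n^{-0.45}$. There are $\exp(O(n\log n))$ pairs $(v,\epsilon')$. We fix one and show that it fails with probability at most $\exp(-n^{1.5})$. Write $\mu=\mu_v$ and $X_r=X_r(v)$.

Call neuron $r$ \emph{far} if $\|\Delta_r\|>n^{-0.4}$. For admissible $\Delta$, at most $n^{-0.18}m$ neurons are far.

\paragraph{Proof of (a).}
Let $\mathcal G$ be an $n^{-3}$-net of the ball of radius $n$ in $\R^{K+2}$, with $|\mathcal G|\le n^C$. For $g\in\mathcal G$ put
\[
T_r^\pm(g)=\sum_iv_i\one_{z_{r,i}(g)\pm\sgn(v_i)\epsilon_i'\ge0},\qquad X_r^\pm(g)=T_r^\pm(g)-\E_{\xi_r}T_r^\pm(g).
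\]
Let $g$ be the net point nearest to $\Delta_r$. Then $|z_{r,i}(g)-z_{r,i}(\Delta_r)|<n^{-2}$, so compatibility gives $T_r^-(g)\le(Av)_r\le T_r^+(g)$. Since $\Phi'\le1/2$, the means $\E_{\xi_r}T_r^\pm(g)$ are within $\|\epsilon'\|$ of $\mu(\theta_r+\Delta_r)$. Hence
\begin{align}\label{eq:sandwich}
|(Av)_r-\mu(\theta_r+\Delta_r)-X_r|\le\|\epsilon'\|+\max_\pm|X_r^\pm(g)-X_r|.
\end{align}
Let $U_r$ be the maximum of the last term over all $g\in\mathcal G$. Let $V_r$ be its maximum over those $g$ with $\|g\|\le2n^{-0.4}$. The pairs $(U_r,V_r)$ are i.i.d.\ and do not depend on $\Delta$ or $A$. Given $\theta_r$, we have
\[
X_r^\pm(g)-X_r=\sum_iv_i(I_i-\E I_i),
\]
where $I_i$ is a difference of two threshold functions of $\xi_{r,j_i}$. The $I_i$ are independent because the tags are distinct.

Put $\rho=n^{-0.1}$. Lemma~\ref{lem:scalar} gives $\E e^{U_r^2}\le6|\mathcal G|\le n^C$. There are at most $n^{C\rho m}$ sets of $\lceil3\rho m\rceil$ neurons. By Markov's inequality and a union bound, except with probability $e^{-\rho m}$, every such set has $\sum U_r^2\le C\rho m\log n$.

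For $\|g\|\le2n^{-0.4}$, the variable $I_i$ vanishes unless $|z_{r,i}(0)|\le n^{-0.39}$. This event does not depend on $g$ or on the sign, and it has probability at most $n^{-0.39}$. Parts 1 and 2 of Lemma~\ref{lem:rad} give
\[
\E V_r\le C\sqrt{n^{-0.39}\log n}\le n^{-0.19}.
\]
So $\Pr[V_r>n^{-0.09}]\le\rho$. Except with probability $e^{-\rho m/3}$, at most $2\rho m$ neurons have $V_r>n^{-0.09}$.

In Eq.~\eqref{eq:sandwich}, use $U_r$ for these neurons and for the far ones, and use $V_r$ for the rest. The norm in (a) is then at most $2n^{-0.45}+n^{-0.09}+C\sqrt{\rho\log n}\le n^{-0.04}$. Since $\rho m\ge n^{1.89}$, the failure probability is small enough.

\paragraph{Proof of (b).}
The variance of $X_r$ given $\theta_r$ is
\[
\mathcal V_r=\sum_iv_i^2\,\Phi(\theta_r^\top p_i/s)\big(1-\Phi(\theta_r^\top p_i/s)\big)\le1/4.
\]
Each $\theta_r^\top p_i$ is a centered Gaussian with variance in $[1,4]$, so $cs\le\E\mathcal V_r\le Cs$. By Parts 1 and 2 of Lemma~\ref{lem:scalar}, $\|X\|_m^2\le Cs$ except with probability $2e^{-cms^2}$. Here $ms^2\ge n^{1.98}$.

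\paragraph{Proof of (c).}
The first and second derivatives of $\mu$ are bounded by $C\sqrt n/s^2$. Gaussian integration by parts gives
\[
\E\frac{\|\nabla\mu(\theta)\|^2}{1+\mu(\theta)^2}
=\E\Big[\arctan\mu(\theta)\cdot\big(\theta^\top\nabla\mu(\theta)-\mathrm{tr}\,\nabla^2\mu(\theta)\big)\Big]\le\frac{C\sqrt n}{s^2}.
\]
Call neuron $r$ \emph{steady} if $n^{-0.4}\|\nabla\mu(\theta_r)\|\le s(1+|\mu(\theta_r)|)$. By Markov's inequality, a neuron fails to be steady with probability at most $Cn^{-0.3}s^{-4}\le n^{-0.2}$.

If $r$ is steady and not far, Taylor's theorem gives $|\mu(\theta_r+\Delta_r)-\mu(\theta_r)|\le2s(1+|\mu(\theta_r)|)$. Hence
\begin{align}\label{eq:steady}
|\mu(\theta_r+\Delta_r)+X_r|\ge\tfrac12|\mu(\theta_r)+X_r|-2s(1+|X_r|).
\end{align}

Let $Y_r=\min\{5,(\mu(\theta_r)+X_r)^2\}$. Condition on $\theta_r$ and let $X_r'$ be an independent copy of $X_r$. Then $X_r-X_r'$ has second moment $2\mathcal V_r$ and fourth moment at most $12\mathcal V_r^2+2\mathcal V_r\le5\mathcal V_r$. Since $\min\{5,t^2\}\ge t^2-t^4/5$,
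\[
4\E[Y_r\mid\theta_r]\ge\E\big[\min\{5,(X_r-X_r')^2\}\mid\theta_r\big]\ge\mathcal V_r.
\]
So $\E[Y_r\one_{r\text{ steady}}]\ge cs$. By Hoeffding's inequality, except with probability $e^{-cms^2}$, we have $\frac1m\sum_{r\text{ steady}}Y_r\ge cs$. Removing the far neurons lowers this by at most $5n^{-0.18}=o(s)$. Now Eq.~\eqref{eq:steady} and (b) give
\[
\|\mu(\theta+\Delta)+X\|_m\ge c\sqrt s-2s(1+\|X\|_m)\ge c\sqrt s/2.\tag*{\qed}
\]

\subsection{Proof of Claim~\ref{cla:small}}\label{sec:psmall}

Take the uniform mixture of $\lceil n^{0.9}\rceil$ orthogonal copies of
\[
x=(2,\chi_1,\chi_2,\mathbf b_j)/\sqrt7,\qquad y=\tfrac12+\tfrac1{10}\chi_1\chi_2,
\]
where $\chi\in\{-1,1\}^2$ and $j\in[n^3]$ are uniform. When the tags are distinct, their coordinates give $H\succeq I/14$. In Eq.~\eqref{eq:expand}, the $4\times4$ matrix $G_3$ is strictly diagonally dominant, because $6^3>2\cdot4^3+2^3$. As in Appendix~\ref{sec:pkernel}, each copy contributes $O(1)$ to $B_S^2$.

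Put $v_r=\sqrt m\,w_r$ and $\rho=n^{-1/5}$. With probability $1-o(1)$, each copy has $n_0=(1+o(1))n^{0.1}$ samples, each value of $\chi$ has frequency $1/4+o(1)$ in it, and $|v_r(0)^\top x|\le\rho$ for all $r$ and all $x$ in the support. Fix a copy. Inner products in it are at least $2/7$, and
\[
f=\frac1m\sum_ra_r\phi(v_r^\top x),\qquad
v_r(k+1)=v_r(k)+\eta a_r\sum_ie_i(k)x_i\one_{v_r(k)^\top x_i\ge0}.
\]

\paragraph{First phase.}
Let $k_0=\lceil20\rho/\eta\rceil$. By induction, for $k\le k_0$ all preactivations on the support are at most $\rho+21\rho n_0=o(1)$ in absolute value, and all residuals lie in $[1/3,1]$. In particular the test error is at least $1/3$ during this phase.

If a neuron is active on some sample, one step moves all its preactivations by at least $\eta/11$ in the direction $a_r$. A neuron that is active on no sample never moves again. So at time $k_0$ every neuron is either inactive on all samples, or has $a_r=1$ and is active on all samples. Let $\mu$ be the fraction of the second kind. If $\mu=0$, nothing moves and we are done.

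\paragraph{Second phase.}
While these neurons stay active on all samples, they share a displacement $V(k)$ from time $k_0$. Let $G=(x_i^\top x_j)_{i,j}$. Then $e(k)=(I-\eta\mu G)^{k-k_0}e(k_0)$, and
\[
(V(k)^\top x_i)_i=\psi(G)e(k_0),\qquad\psi(t)=\big(1-(1-\eta\mu t)^{k-k_0}\big)/\mu.
\]
The function $\psi$ is nonnegative and nondecreasing on $[0,n_0]$.

Write $G=JJ^\top+I/7$, where $J\in\R^{n_0\times3}$ holds the first three coordinates of the samples. We have
\[
J^\top J/n_0=\diag(4,1,1)/7+o(1),\qquad J^\top e(k_0)/n_0=(1/\sqrt7,0,0)^\top+o(1).
\]
So the component of $e(k_0)$ along the top eigenvector of $G$ has entries $1/2+o(1)$. Its components along the next two eigenvectors have entries $o(1)$. The remainder has eigenvalue $1/7$, and its entries are at most $1/10+o(1)$ in absolute value. Every entry of $\psi(G)e(k_0)$ is therefore at least $\psi(\|G\|)(2/5-o(1))\ge0$. By induction the neurons stay active forever.

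It follows that $f(W(k),x)=\mu\phi(V(k)^\top x)+o(1)$ on the support, uniformly in $k\ge k_0$. For an unseen tag, $V(k)^\top x$ is affine in $\chi$. If $\mu\phi(V(k)^\top x)$ were within $1/11$ of all four labels, it would be positive and hence affine in $\chi$. This is impossible, because $\sum_\chi\chi_1\chi_2y=4/10>4/11$. So the test error is at least $1/44-o(1)$. \qed

\section{Cubic Suffices}\label{sec:upper}

Throughout this appendix $\lambda\in(0,1/2]$, $\delta\in(0,1)$ and $L=\log(10n/(\lambda\delta))$. Constants are absolute.

\begin{theorem}\label{thm:upper}
Let $\mathcal D$ be $(\lambda,\delta/3,n)$-non-degenerate. Let $\kappa\in(0,1]$, $\eta\in(0,1/n]$, $0\le B\le\sqrt n$ and $R_0=1+\kappa\sqrt{n/\lambda}$. Suppose
\[
m\kappa^2\ge C\lambda^{-3}n(B+R_0)^2L^4.
\]
With probability at least $1-\delta$, either $B_S>B$, or for all $k\ge100L/(\eta\lambda)$,
\[
\err(W(k))\le\sqrt{2B_S^2/n}+CR_0\sqrt{L/n}.
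\]
\end{theorem}

The conclusion is trivial if $B_S>\sqrt n$. Taking $B=\sqrt n$ and $\kappa^2=\lambda/n$ therefore gives Theorem~\ref{thm:i3}.

\subsection{Bounding changes of $Z$ when $W$ is in a ball}

\begin{lemma}\label{lem:stable}
Suppose $\lambda_{\min}(H)\ge\lambda$, $m\ge CnL^3/\lambda$ and $M\ge CnR^2L^3/\lambda^3$. With probability at least $1-\delta/30$, every $W$ with $\|W-W(0)\|\le R$ satisfies
\[
\|Z(W)-Z(0)\|^2\le\zeta^2:=10^{-7}\lambda/L.
\]
\end{lemma}

\begin{proof}
If two samples make an angle $\vartheta$, then $\lambda\le1/2-H_{i,j}\le\vartheta$. So for each $i$, at most one sample is at an angle less than $\lambda/2$ from $-x_i$. All other $j\ne i$ have $1-|x_i^\top x_j|\ge\lambda^2/10$.

Let $\epsilon=c_1\lambda/L$ for a small constant $c_1$. Consider the scales $\rho=2^{-j}\epsilon$ for $0\le j\le\lceil\log_2(n/\epsilon)\rceil$. The function $\psi_\rho(t)=e^{-t^2/(2\rho^2)}$ equals $\E\cos(\tau t)$ for $\tau\sim\N(0,\rho^{-2})$. Let $\psi_\rho^{\rm hi}(t)=\E[\cos(\tau t)\one_{|\tau|>1/\epsilon}]$. Then $|\psi_\rho^{\rm hi}|\le1$ and $|\psi_\rho-\psi_\rho^{\rm hi}|\le\rho/\epsilon$. Define
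\[
h_{\rho,r}=\big(\psi_\rho^{\rm hi}(w_r(0)^\top x_i/\kappa)\big)_{i\le n}.
\]

By Plancherel's theorem, the diagonal entries of $\E h_{\rho,r}h_{\rho,r}^\top$ are at most $(2\pi)^{-1/2}\int\psi_\rho^2\le\rho$. Apart from at most one in each row, the off-diagonal entries are bounded in absolute value by
\[
\sup_{|\tau|,|\tau'|>1/\epsilon}e^{-\|\tau x_i+\tau'x_j\|^2/2}\le e^{-\lambda^2/(10\epsilon^2)}\le\rho/n.
\]
So this matrix has norm at most $3\rho$. Apply Lemma~\ref{lem:mc} with $b=n$ at each scale. With probability at least $1-\delta/30$,
\begin{align}\label{eq:scales}
\sum_\rho\Big\|\frac1m\sum_rh_{\rho,r}h_{\rho,r}^\top\Big\|\le13\epsilon.
\end{align}

Fix a unit vector $v$, and let $\rho_r=\|w_r-w_r(0)\|/\kappa$. Block $r$ of $(Z(W)-Z(0))v$ has norm at most $S_r/\sqrt m$, where $S_r=\sum_i|v_i|\one_{|w_r(0)^\top x_i|\le\kappa\rho_r}$. If $\rho_r>\epsilon$, then $S_r\le\sqrt n\rho_r/\epsilon$. Otherwise choose a scale with $\rho_r\le\rho\le2\rho_r+\epsilon^2/n$, and use $\one_{|t|\le\rho}\le2\psi_\rho(t)$. In both cases
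\[
S_r^2\le C_2\Big(n\rho_r^2/\epsilon^2+\epsilon+\sum_\rho(|v|^\top h_{\rho,r})^2\Big),
\]
with $C_2$ independent of $c_1$. By Eq.~\eqref{eq:scales}, the average over $r$ is at most $C_2(nR^2/(M\epsilon^2)+14\epsilon)\le15C_2\epsilon$. This is at most $\zeta^2$ for small $c_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $S'$ be an independent second sample of size $n$. With probability at least $1-2\delta/3$, both samples have least eigenvalue at least $\lambda$. Each of the seven further events below fails with probability at most $\delta/30$. The hypothesis implies $m\ge Cn^2L^4/\lambda^4$.

Let $H_0=Z(0)^\top Z(0)$. Apply Lemma~\ref{lem:mc} to $H^{-1/2}H_0H^{-1/2}$ with $b=n/\lambda$. This gives $H_0\succeq0.99H$. By Eq.~\eqref{eq:init}, $\|u(W(0))\|\le C\kappa\sqrt{nL}$. Put
\[
W^*=W(0)+Z(0)H_0^{-1}e(0),\qquad\beta=\|W^*-W(0)\|=(e(0)^\top H_0^{-1}e(0))^{1/2}.
\]
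Then $\beta\le1.01B_S+CR_0\sqrt L$ and $\|e(0)\|\le\sqrt n\,\beta$. Apply Lemma~\ref{lem:stable} to both samples with $R=C(B+R_0)\sqrt L$. We assume $B_S\le B$, so that $R\ge4\beta$.

\paragraph{The trajectory.}
Let $\sigma=\sqrt\lambda/2$ and $T=\lceil100L/(\eta\lambda)\rceil$, so that $\eta T\zeta^2\le1.01\cdot10^{-5}$. We show by induction that all steps are $\sigma$-good and that $\|W(k)-W(0)\|\le3\beta$. The argument tracks the distance to a reference point, as in \cite{jt20}.

Step $k$ has length at most $\eta\sqrt n\,\|e(0)\|\le\beta$, so it stays in the ball of radius $R$. It is therefore $\sigma$-good. By Eq.~\eqref{eq:segment} and Lemma~\ref{lem:stable},
\begin{align}\label{eq:reference}
\|Z(0)^\top(W^*-W(k))-e(k)\|\le3\zeta\beta,\qquad\|Z(k)^\top(W^*-W(k))-e(k)\|\le7\zeta\beta.
\end{align}
Since $\eta n\le1$,
\begin{align*}
\|W(k+1)-W^*\|^2-\|W(k)-W^*\|^2&\le-\eta\|e(k)\|^2+14\eta\zeta\beta\|e(k)\|\\
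&\le-\tfrac12\eta\|e(k)\|^2+98\eta\zeta^2\beta^2.
\end{align*}
Up to time $T$, this keeps the iterates within $1.01\beta$ of $W^*$. It also gives $\sum_{k<T}\eta\|e(k)\|^2\le3\beta^2$. By Fact~\ref{fact:descent}, $\|e(T)\|\le10^{-3}\beta\sqrt{\lambda/n}$, and the steps after time $T$ have total length at most $0.01\beta/\sqrt n$. This closes the induction.

The component of $W(T)-W^*$ orthogonal to the range of $Z(0)$ has norm at most
\[
\zeta\sum_{k<T}\eta\|e(k)\|\le\zeta\beta\sqrt{3\eta T}\le0.01\beta.
\]
By Eq.~\eqref{eq:reference}, the other component has norm at most $(\|e(T)\|+3\zeta\beta)/\sqrt{0.99\lambda}\le0.01\beta$. Hence $\|W(T)-W(0)\|\le1.02\beta$.

\paragraph{The linear class.}
Let $f_U(x)=f(W(0),x)+\nabla_Wf(W(0),x)^\top U$. Let $\err_S$ and $\err_{S'}$ be the empirical errors. The quantity $\E_x\|\nabla_Wf(W(0),x)\|^2$ is an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality it is at most $0.51$. Condition on $W(0)$ and $a$.

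We may generate $(S,S')$ by splitting $2n$ independent examples according to a uniform balanced sign vector. Such a vector is obtained from independent signs by flipping randomly chosen surplus signs, and the expected number of flips is at most $\sqrt{2n}/2$. Each flip changes $\err_{S'}-\err_S$ by at most $2/n$. By Part 3 of Lemma~\ref{lem:rad}, for every radius $j$,
\[
\E\sup_{\|U\|\le j}\big(\err_{S'}(f_U)-\err_S(f_U)\big)\le\frac{j\sqrt{2n\cdot0.51}}n+\sqrt{\frac2n}.
\]
By McDiarmid's inequality and a union bound, the supremum is at most $1.01j/\sqrt n+C\sqrt{L/n}$ for all positive integers $j\le R+1$.

\paragraph{The network.}
Take $U=W(T)-W(0)$ and $j=\lfloor1.02\beta\rfloor+1$. By Eq.~\eqref{eq:segment} and Lemma~\ref{lem:stable}, on each sample the mean of $|f(W(T),x)-f_U(x)|$ is at most $0.01\beta/\sqrt n$. Hence $\err_S(f_U)\le0.02\beta/\sqrt n$.

The weights $W(T)$ are independent of $S'$, so Hoeffding's inequality gives $\err(W(T))\le\err_{S'}(W(T))+C\sqrt{L/n}$. Finally, $f$ is $1$-Lipschitz in $W$. For all $k\ge T$ we obtain
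\[
\err(W(k))\le1.08\beta/\sqrt n+C\sqrt{L/n}\le1.1B_S/\sqrt n+CR_0\sqrt{L/n}.\tag*{\qed}
\]

\begin{remark}\label{rem:linear}
If the linearized model $f_U$ is trained in place of the network, its Jacobian is constant and Lemma~\ref{lem:stable} is not needed. The same proof then gives the conclusion of Theorem~\ref{thm:upper} under the sole width condition $m\ge CnL/\lambda$. For example, take $\gamma<1/2$, $m=n^2$ and $\kappa=n^{-\gamma}$, with the distribution of Theorem~\ref{thm:quadratic}. The linearized model reaches test error $n^{-\Omega(1)}$, while the network with the same initialization has constant test error at every step.
\end{remark}

\end{document}
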